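# The Limits of Prior Compromise among Overlapping Bayes Nets

Claude

*Autonomous unpublished manuscript*

## Abstract

Authors who model the same domain rarely choose the same variables. A prior compromise among them is a single Bayes net whose marginal on each author's variables is close to that author's distribution. This paper determines how close a compact compromise can be guaranteed to come, in total variation, when a fixed number of authors agree pairwise on shared variables and their networks have a common tree decomposition of bounded width. Two such networks can be fused exactly, with auxiliary variables, into a network of linear size and bounded treewidth. Among $m$ authors, keeping two at random therefore comes within $1-2/m$ of everyone. For $m\ge3$, it is PSPACE-complete to distinguish Markov chains that have an exact consensus from chains that force a distance of $1-2/m-\varepsilon$. Unless the polynomial hierarchy collapses, polynomial-size Bayes nets cannot guarantee a smaller constant, *even when an exact consensus exists*. We find the corresponding threshold for every graph of permitted overlaps. Under the same width assumption, we also give an approximation scheme for two authors who disagree.

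## 1 INTRODUCTION

Large probabilistic models are seldom the work of one person. Each contributor describes the variables that he or she knows best, and the resulting Bayes nets overlap in some places and not in others. Anyone who wants a single model must combine them.

Matzkevich and Abramson [13] considered three strategies. One may discard all networks but one, combine the networks' answers after data arrive (*posterior compromise*), or merge the networks in advance (*prior compromise*). They solved the graphical part of the third problem, for arbitrary overlaps, by building a DAG that contains a copy of every author's graph up to arc reversals. They left the numerical part open. Its natural goal is a network that contains a copy of every author's *distribution*, or comes as close to this as possible.

Much of the later work on fusion treats authors who use the same variables. Pennock and Wellman [15] proved impossibility theorems for pooling rules that preserve structure. Peña [14] showed that finding the smallest consensus structure is NP-hard. Torrijos, Gámez and Puerta [21] search heuristically for fusions of limited treewidth.

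Authors with different variables lead instead to the *marginal problem*. Vorob'ev [23] characterized the overlaps for which pairwise agreement guarantees a joint distribution. For two agreeing authors, one such distribution is the Markov combination of Dawid and Lauritzen [7]. Its formula divides by the marginal of all shared variables, and so does not supply a small network. Pitowsky [16] proved NP-completeness for an unbounded number of small tables. Atserias and Kolaitis [2] gave a dichotomy for a fixed number of explicit integer tables. For a fixed number of explicit probability tables, the problem is a linear program of polynomial size. These results do not say what happens when each of a few authors describes an exponentially large table by a tractable network.

In this paper, we answer that question for pairwise agreeing networks with a common tree decomposition of bounded width. To each graph $H$ of permitted overlaps we attach a number $\tau(H)$. Section 3 builds a tractable compromise within $\tau(H)$ of every author. It discards a random set of authors and fuses the others exactly. Section 4 contains the main result: unless the polynomial hierarchy collapses, no smaller constant can be guaranteed by Bayes nets of polynomial size, even for Markov chains that are marginals of one distribution. Discarding authors, the last resort in [13], is thus optimal in the worst case, provided that the right sets are kept.

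## 2 AGREEMENT AND COMPROMISE

Author $i\in\{1,\dots,m\}$ supplies a Bayes net with rational tables on a set $V_i$ of finite-valued variables. Call its distribution $P_i$. A *compromise* is a distribution $Q$ on $\bigcup_iV_i$, possibly with further *auxiliary* variables. Its distance from author $i$ is

$$d_i(Q)=\mathrm{TV}(Q|_{V_i},P_i),$$

the largest amount by which it misstates that author's probability of an event. A *consensus* is a compromise whose distances are all zero. Authors $i$ and $j$ *agree* if $P_i$ and $P_j$ have the same marginal on $V_i\cap V_j$.

Pairwise agreement does not guarantee a consensus. In the familiar example, $X,Y,Z$ are fair coins, and three authors assert $X=Y$, $X=Z$ and $Y\ne Z$. Every outcome contradicts someone, so some distance is at least $1/3$. This conflict is easy to see. We will show that an equally large conflict can be PSPACE-hard to detect.

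Let $H$ be a graph on the authors. The networks *overlap within* $H$ if $V_i\cap V_j=\emptyset$ whenever $i\neq j$ are not adjacent. Define

$$\tau(H)=\min_\pi\ \max_i\ \Pr_{F\sim\pi}[\,i\notin F\,],$$

where $\pi$ ranges over distributions on the sets $F$ of authors that induce forests in $H$. Symmetry and averaging give the following values.

| Overlap graph | $\tau(H)$ |
|---|---|
| a forest | $0$ |
| a cycle of $m$ authors | $1/m$ |
| the complete graph on $m\ge2$ authors (unrestricted overlap) | $1-2/m$ |

## 3 NUMERICAL FUSION

We first fuse two networks, and then apply the result along the edges of a forest.

### 3.1 PRELIMINARIES

- Let there be $n$ variables, each with at most $r$ states. A *common tree decomposition* is a tree $T$ with a bag $B_t$ of variables at each node. The bags containing any given variable form a subtree, and every family (a variable with its parents) of every author lies in some bag. The *width* is $w=\max_t|B_t|-1$. Put $s=r^{w+1}$.

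- We may assume that $T$ has $O(n)$ nodes, a root $o$, and at most two children per node. Let $S_t$ be the intersection of $B_t$ with its parent's bag, with $S_o=\emptyset$. The sets $B_t\setminus S_t$ partition the variables.

- We use the standard *junction tree property* [12]. A distribution proportional to a product of nonnegative factors on the bags can be rewritten, in polynomial time, as a Bayes net whose families lie in the bags.

The remaining definitions concern two authors, $i=1,2$.

- Write $x_t$ for the values of the shared variables in $B_t\setminus S_t$, and $h^i_t$ for the values of author $i$'s private variables there. Write $\sigma^i_t$ for the values of $S_t\cap V_i$. Assigning each table to a bag gives
$$P_i(x,h^i)=\prod_t\psi^i_t(\sigma^i_t,x_t,h^i_t).$$

- A *message* at $t$ is a pair $g=(g^1,g^2)$, where $g^i$ is a real function of $\sigma^i_t$. It has at most $2s$ coordinates. Given messages $e=(e_u)$ at the children $u$ of $t$, define a message $\Phi_t(x_t,e)$ by
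$$\Phi_t(x_t,e)^i(\sigma^i_t)=\sum_{h^i_t}\psi^i_t(\sigma^i_t,x_t,h^i_t)\prod_u e^i_u(\sigma^i_u).$$
This map is linear in each $e_u$ and preserves nonnegativity.

- The *true messages* are $\phi_t(x)=\Phi_t(x_t,(\phi_u(x))_u)$. The message $\phi_t(x)$ depends only on the $x_v$ with $v$ in the subtree of $t$. At the root, $\phi_o(x)=(P_1(x),P_2(x))$. Let $U_t$ be the linear span of the true messages at $t$.

- A *dictionary* consists of finite sets $D_t$ of nonnegative messages and coefficients $c_t\ge0$ such that, for all $x_t$ and all $e\in\prod_uD_u$,
$$\Phi_t(x_t,e)=\sum_{g\in D_t}c_t(g\mid x_t,e)\,g.\tag{1}$$

### 3.2 INFORMAL STATEMENT

There can be exponentially many true messages, so a small network cannot remember which one occurred. It can, however, split each message into dictionary entries and remember one entry. The splitting is exact, and it uses the same coefficients for both authors. Each author's private variables can then be drawn from the root downward.

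The exact dictionary comes from intersecting $U_t$ with the nonnegative orthant. This device was used to relate equivalent weighted automata by Sokolova and Woracek [19], following Béal, Lombardy and Sakarovitch [3]. The downward step is in the spirit of the couplings of Diaconis and Fill [9]; see also [6] for Markov chains with a common image chain. The approximate dictionary adapts the zonotope compression with which Fu [10] and Bhattacharyya et al. [4] estimate total variation distance. They merge or sample messages to obtain a number, whereas we split messages to obtain a network.

### 3.3 THE ALGORITHM

Given a dictionary, introduce an auxiliary variable $g_t\in D_t$ at each node. With $e=(g_u)_u$ taken over the children of $t$, define

$$k^i_t=\frac{\psi^i_t(\sigma^i_t,x_t,h^i_t)\prod_u g^i_u(\sigma^i_u)}{\Phi_t(x_t,e)^i(\sigma^i_t)}.$$

This is a conditional distribution for $h^i_t$. If the denominator is zero, take it to be uniform. Put $K^i=\prod_tk^i_t$ and $c(x,g)=\prod_tc_t(g_t\mid x_t,e)$. For a weight $\lambda\in[0,1]$, let

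$$Q(x,h^1,h^2,g)=c(x,g)\,\bigl(\lambda g^1_o+(1-\lambda)g^2_o\bigr)\,K^1K^2.\tag{2}$$

**algorithm FUSE_NETS**

**INPUT**: Two Bayes nets, a common tree decomposition, a rational weight $\lambda$, and either the mode *exact* or an accuracy $\varepsilon\in(0,1]$.

**OUTPUT**: A Bayes net for (2).

1. Visit the nodes $t$ from the leaves to the root, and perform step 2 or step 3 at each.
2. In exact mode, let $D_t$ be the vertex set of the polytope of nonnegative messages in $U_t$ whose coordinates sum to 1. Solve (1) for $c_t\geq0$.
3. Otherwise, for each $j=(x_t,e)$, form $y_j=\mu(e)\Phi_t(x_t,e)$, where $\mu(e)=\prod_u\mu_u(e_u)$. Apply Lemma 2 below, with $\eta=\varepsilon/(2|T|)$, to obtain $D_t$ and coefficients $b_j$. Set $c_t(g\mid x_t,e)=b_j(g)/\mu(e)$ and $\mu_t(g)=\sum_jb_j(g)$. Delete the entries with $\mu_t(g)=0$.
4. Convert (2) into a Bayes net by the junction tree property.

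### 3.4 PROOF OF CORRECTNESS

**Lemma 1** *For any dictionary, (2) is a probability distribution whose marginal on the shared variables is $\lambda P_1+(1-\lambda)P_2$. Moreover, $d_1(Q)\le(1-\lambda)\delta'$ and $d_2(Q)\le\lambda\delta'$, where*
$$\delta'=\tfrac12\sum_{x,g}c(x,g)\,|g^1_o-g^2_o|.$$

*Proof:* Apart from $h^i_t$, the factor $k^i_t$ depends only on $x$, $g$, and private variables at proper ancestors of $t$. Hence $K^i$ is a distribution on $h^i$ for every $(x,g)$.

Fix $i$, $x$ and $h^i$. Let $A_t$ be the sum of $g^i_t(\sigma^i_t)\prod_vc_vk^i_v$ over all values of the $g_v$, where $v$ ranges over the subtree of $t$. Sum first over $g_t$. By (1), this replaces $c_t\,g^i_t(\sigma^i_t)$ with the denominator of $k^i_t$. Multiplying by $k^i_t$ leaves $\psi^i_t\prod_ug^i_u(\sigma^i_u)$. This also holds when the denominator is zero, because the numerator is one of its nonnegative terms.

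Thus $A_t=\psi^i_t\prod_uA_u$, and at the root

$$\sum_gc(x,g)\,g^i_o\,K^i=P_i(x,h^i).$$

It follows that $Q^i=c(x,g)\,g^i_oK^1K^2$ is a distribution with marginal $P_i$. Finally, $Q=\lambda Q^1+(1-\lambda)Q^2$ and $\mathrm{TV}(Q^1,Q^2)=\delta'$. □

**Lemma 2** *Fix $s$. Given nonnegative vectors $y_1,\dots,y_N\in\mathbb R^{2s}$ and $\eta\in(0,1]$, polynomially many arithmetic operations in $N$ and $1/\eta$ produce a set $D$ of $O(\eta^{-2s})$ nonnegative vectors and coefficients $b_j(g)\ge0$ such that $y_j=\sum_{g\in D}b_j(g)g$ and, for every linear functional $\ell$,*
$$\sum_{j,g}b_j(g)|\ell(g)|\le(1+\eta)\sum_j|\ell(y_j)|.$$

*Proof:* Zero vectors receive zero coefficients. Let the others span a space of dimension $d$. Put $L(\ell)=\sum_j|\ell(y_j)|$. This is the maximum of $\ell$ on the zonotope $\mathcal Z=\sum_j[-y_j,y_j]$.

Choose $d$ points of $\mathcal Z$ whose determinant is largest in absolute value. They can be found among its vertices, which can be enumerated in polynomial time in fixed dimension. Use these points as a basis, and let $\|\cdot\|$ be the $\ell_1$ norm in that basis.

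By Cramer's rule, all coordinates of points of $\mathcal Z$ lie in $[-1,1]$. Applying $L$ to the coordinate functionals therefore gives $\sum_j\|y_j\|\le d$. Since the basis lies in $\mathcal Z$, we also have $|\ell(v)|\le\|v\|L(\ell)$ for every $v$ in the span.

Cut $[-1,1]^d$ into $\lceil2d^2/\eta\rceil^d$ equal cubes, and intersect each with the nonnegative orthant of $\mathbb R^{2s}$. Let $D$ consist of the vertices of these polytopes; each polytope has boundedly many. The point $y_j/\|y_j\|$ lies in one of them, so it is a convex combination of vertices within distance $\eta/d$. Multiplying by $\|y_j\|$ defines $b_j$, and

$$\sum_gb_j(g)|\ell(g)|\le|\ell(y_j)|+\|y_j\|\,(\eta/d)\,L(\ell).$$

Summing over $j$ completes the proof. □

**Theorem 1** *Fix $r$ and $w$. Let two Bayes nets be given with a common tree decomposition of width $w$, and let $\delta$ be the total variation distance between their marginals on the shared variables. **FUSE_NETS** returns a network of treewidth at most $w+3$, with $O(n)$ auxiliary variables, whose shared marginal is $\lambda P_1+(1-\lambda)P_2$.*

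*(a) Exact mode takes polynomial time, and each auxiliary variable has at most $4^s$ states. If the authors agree, the output is a consensus.*

*(b) With accuracy $\varepsilon$, the algorithm uses $\mathrm{poly}(n,1/\varepsilon)$ arithmetic operations, each auxiliary variable has $O((n/\varepsilon)^{2s})$ states, and*
$$d_1(Q)\le(1+\varepsilon)(1-\lambda)\delta,\qquad d_2(Q)\le(1+\varepsilon)\lambda\delta.$$

Every compromise has $d_1+d_2\ge\delta$, so (b) is within a factor $1+\varepsilon$ of the best possible. We do not analyze bit lengths in (b).

*Proof:* Add $g_t$ and the children's variables $g_u$ to $B_t$. The result is a tree decomposition of width at most $w+3$ that carries all factors of (2). Lemma 1 gives the shared marginal.

(a) The subtrees of different children use disjoint parts of $x$. By multilinearity, $\Phi_t(x_t,\cdot)$ therefore maps $\prod_uU_u$ into $U_t$. It preserves nonnegativity, so (1) is solvable. A vertex of the polytope in step 2 is determined by its support, which gives $|D_t|\le2^{2s}$.

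To find a basis of $U_t$, apply $\Phi_t$ to all $x_t$ and all basis vectors of the children, and keep a maximal independent subset. These vectors are true messages, so their entries have polynomial length. The vertices and coefficients come from linear systems of bounded size.

If the authors agree, $U_o$ is spanned by $(1,1)$. Then $\delta'=0$, and Lemma 1 applies.

(b) Let $n_t$ be the size of the subtree of $t$. We claim that, for every linear functional $\ell$,

$$\sum_{g\in D_t}\mu_t(g)|\ell(g)|\le(1+\eta)^{n_t}\sum_x|\ell(\phi_t(x))|,$$

where $x$ ranges over the values $(x_v)$ in that subtree. By Lemma 2, the left side is at most $(1+\eta)\sum_{x_t,e}\mu(e)|\ell(\Phi_t(x_t,e))|$. The expression inside the absolute value is linear in each $e_u$. Applying the induction hypothesis to one child at a time proves the claim.

At the root, $\mu_o(g_o)$ is the total of $c(x,g)$ over all assignments with that root value. Taking $\ell(g)=g^1-g^2$ gives $\delta'\le e^{\varepsilon/2}\delta\le(1+\varepsilon)\delta$. □

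**Theorem 2** *Fix $H$, $r$ and $w$. Suppose that the networks overlap within $H$, agree pairwise, and are given with a common tree decomposition of width $w$. Then a Bayes net with bounded treewidth, $O(n)$ table entries, and $d_i(Q)\le\tau(H)$ for all $i$ can be computed in polynomial time.*

*Proof:* For each edge $ij$ of $H$, let $Q_{ij}$ be the consensus of Theorem 1(a), with its own auxiliary variables.

Let $F$ induce a forest. Root its components, and write $p(j)$ for the parent of author $j$. Define

$$Q_F=\prod_{j\text{ a root}}P_j\ \prod_{j\text{ not a root}}\frac{Q_{p(j)j}}{P_{p(j)}},$$

where $1/0$ is read as $0$. List the authors of $F$ with parents first. Every variable that $j$ shares with earlier authors then belongs to $p(j)$. Each ratio is thus a conditional distribution of new variables given $V_{p(j)}$. By induction, $Q_F$ has marginal $P_j$ for all $j\in F$. Extend it to the unused variables by making them independent and uniform.

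Every $Q_{ij}$, $P_j$ and $1/P_j$ is a product of factors on the enlarged bags, and hence so is $Q_F$. Add to all bags one more variable, which selects $F$ from an optimal distribution $\pi$. The resulting mixture factors over bags with boundedly many states, so the junction tree property applies. Its marginal on $V_i$ equals $P_i$ whenever the selected set contains $i$. Therefore $d_i(Q)\le\Pr[i\notin F]\le\tau(H)$. □

## 4 THE THIRD AUTHOR

The compromise of Theorem 2 gives up on some author in every cycle. This section shows that it cannot be improved, even when the authors have no conflict at all.

### 4.1 PRELIMINARIES

- A *chain* is a Bayes net on two sequences of variables, in which the successive pairs form a Markov chain. The transition tables may depend on the position.

- A *system* of length $n$ has a nonempty set $\mathcal C$ of words of length $n$ and an unknown $v_C\in[0,1]$ for each $C\in\mathcal C$. A *literal* is $v_C$ (positive) or $1-v_C$ (negative).

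- A *rule* has an arity $1\le l\le4$, a sign for each position, an integer $0\le b\le l$, and a relation $R\subseteq\mathcal C^l$. For each tuple in $R$, it requires the corresponding $l$ literals to sum to at least $b$.

- A system is *regular* if two conditions hold. First, within a rule, any one entry of a tuple determines the tuple. Second, $\mathcal C$ and the relations are given by deterministic automata. These read the words of a tuple in parallel, and their transitions may depend on the position. The alphabet, the number of rules, and the numbers of automaton states are bounded by constants.

- The *violation* of an inequality is the amount by which it fails. The *defect* of a system is the minimum total violation divided by $|\mathcal C|$. It is zero exactly when the system is solvable.

### 4.2 INFORMAL STATEMENT

Three chains can describe an exponentially large coloring problem. The first author names a random edge $(X,Y)$ of a graph. The other two state how often each color $Z$ occurs at $X$ and at $Y$. A consensus divides every edge among the colors so as to meet these quotas. That a three-way table with one ternary coordinate can express linear programs is due to De Loera and Onn [8]. We give a version that chains can generate, and that loses only a constant factor in the defect.

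A computation normally visits very few of a machine's configurations, which would make the defect exponentially small. We avoid this by using a computation whose memory stays uniformly random, apart from logarithmically many bits. Independent repetition then magnifies the defect to $\tau(H)-\varepsilon$.

### 4.3 THE CONSTRUCTION

Let a regular system be given.

**Ports.** Choose a large enough constant $J$. Give each position of each rule its own number in $\{0,\dots,2J-1\}$, even for positive literals and odd for negative ones. For each $k$ in this range, add the trivial rule "literal $\ge0$," with number $k$ and the matching sign, on all words that do not already occur with number $k$. By the subset construction, the system remains regular. Each word now occurs exactly once with each number.

**The graph.** We define symmetric weights $a(x,y)$ and, at each vertex, a *quota* $q(x)=(q_1,q_2,q_3)$ for three colors.

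- For each $C\in\mathcal C$, create *ports* $0,\dots,2J-1$, with quota $(1,1,1)$.
- Join ports $k$ and $k+1$ (modulo $2J$) through a *link* vertex, using two edges of weight 1. The link has quota $(0,1,1)$ if $k$ is even, and $(1,0,1)$ if $k$ is odd.
- For each inequality, create a vertex with quota $(l,l-b,0)$ and a loop of weight $l-b$. Join it to the port of each of its literals by an *outer edge* of weight 1.

The degrees are bounded, and $\sum_ya(x,y)=\sum_cq_c(x)$ at every vertex. The total weight $W=\sum_{x,y}a(x,y)$ is $O(|\mathcal C|)$.

**Names.** Let $\hat C$ be $C$ with the run of the automaton for $\mathcal C$ written on a parallel track. A port or link of $C$ is named by $\hat C$, with a tag in every letter that gives its kind and number. An inequality is named by the tag of its rule, the tracks $\hat C_1,\dots,\hat C_l$, and the run of the rule's automaton. Names are thus words of length $n$ over a bounded alphabet. On other words, set $a$ and $q$ to zero.

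**The authors.** Let $z$ range over $\{1,2,3\}^n$, and write $c^n$ for a constant word. Put

$$P_1(x,y)=\frac{a(x,y)}W,\qquad P_2(x,c^n)=\frac{q_c(x)}W,\qquad P_3(y,c^n)=\frac{q_c(y)}W.$$

Nonconstant words $z$ have probability zero.

### 4.4 PROOF OF OPTIMALITY

**Lemma 3** *The three distributions are pairwise agreeing chains, computable in polynomial time. If the system is solvable, they have a consensus. For every compromise $Q$, the defect is $O(d_1(Q)+d_2(Q)+d_3(Q))$.*

*Proof:* Being a name is a conjunction of conditions on the first letter, the last letter, and consecutive letters. For two names, $a(x,y)$ is a weight determined by their tags, times the indicator that certain tracks coincide at every position. So $a$ is a product of factors in $(x_t,y_t,x_{t+1},y_{t+1})$. The same holds for $P_2$ and $P_3$, since quotas depend only on tags. The junction tree property, applied to a path, turns these products into chains. They agree because $a$ is symmetric and $\sum_ya(x,y)=\sum_cq_c(x)$.

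Call a triple of symmetric nonnegative functions with $f_1+f_2+f_3=a$ a *coloring*. Its *error* at $x$ is $\sum_c|\sum_yf_c(x,y)-q_c(x)|$.

Suppose first that there are no errors. The outer edge at port $k$ carries no color 3, so its colors are $(u_k,1-u_k,0)$ for some $u_k\in[0,1]$. One of the port's link edges carries no color 1, and the other carries no color 2. The port's quota forces their colors to be

$$(0,\,u_k,\,1-u_k)\quad\text{and}\quad(1-u_k,\,0,\,u_k).\tag{3}$$

Either kind of link then gives $u_k+u_{k+1}=1$. If we set $v_C=u_0$, each outer edge carries its literal in color 1. The loop at an inequality supplies at most $l-b$ of the required $l$ units of color 1. The literals therefore sum to at least $b$.

Conversely, given a solution, color the outer edges by their literals and the link edges by (3). Use colors 1 and 2 on each loop to complete its quota. This coloring has no errors, and $Q(x,y,c^n)=f_c(x,y)/W$ is a consensus.

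Now take any coloring, and again let $v_C$ be the amount of color 1 on the outer edge at port 0. An edge carries no more of a color than the error at any endpoint whose quota for that color is zero. Hence (3) and $u_k+u_{k+1}=1$ hold up to a constant multiple of the errors at the ports concerned and their neighbors. The violation of an inequality is thus at most a constant times the sum of the errors within a bounded distance of its vertex. Since degrees are bounded, the total violation is at most a constant times the total error.

Finally, let $\gamma=\sum_id_i(Q)$, and put

$$f_c(x,y)=\tfrac W2\bigl(Q(x,y,c^n)+Q(y,x,c^n)\bigr).$$

These functions miss the quotas by at most $2\gamma W$ in total. Since $Q$ gives nonconstant $z$ probability at most $\gamma$, we have $\sum_{x,y}|\sum_cf_c-a|\le3\gamma W$. Rescale each triple $f(x,y)$ to have sum $a(x,y)$, using color 1 if the triple is zero. This gives a coloring with total error at most $5\gamma W=O(\gamma|\mathcal C|)$. □

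**Lemma 4** *(a) Every language in PSPACE has a polynomial-time reduction to regular systems, under which members give solvable systems and nonmembers give defect at least an inverse polynomial. (b) Every language in EXP has a polynomial-time reduction to the solvability of regular systems.*

*Proof:* Consider a fixed machine with several tapes, each of a prescribed length at most $n$. Its states are accepting, rejecting, existential, universal or random. A nonhalting configuration $C$ has successors $C^0$ and $C^1$. A configuration from which a head could leave its tape counts as rejecting.

Write a configuration as a word, with one track per tape, marks for the heads, and the state in every letter. Let $\mathcal C$ contain all configurations that have the given input on a read-only tape. Impose the following inequalities.

| Kind of $C$ | Inequality |
|---|---|
| accepting | $v_C\ge1$ |
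| existential | $v_C+(1-v_{C^\beta})\ge1$, for $\beta=0,1$ |
| universal | $v_C+(1-v_{C^0})+(1-v_{C^1})\ge1$ |
| random | $v_C+v_C+(1-v_{C^0})+(1-v_{C^1})\ge2$ |
| initial (in addition) | $(1-v_C)+(1-v_C)\ge1$ |

Use separate rules for each combination of state and scanned symbols. Within such a rule, a successor determines $C$. A bounded automaton can check one step of the machine. The system is therefore regular whenever a bounded automaton recognizes the initial configurations, as it does in both cases below.

(b) By [5], EXP equals alternating polynomial space. Take such a machine, without random states, for the complement of the language. Induction on acceptance forces $v_C=1$ at every configuration from which it accepts. If the input is accepted, this contradicts the initial inequality. Otherwise, the indicator of those configurations is a solution.

(a) We use Shen's form [18] of Shamir's protocol [17], started at an arbitrary point. The protocol's self-reducibility was used for average-case hardness in [22].

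Reduce the input to a quantified Boolean formula that is true exactly for nonmembers. We may take its matrix in conjunctive normal form, with every variable occurring at most three times. To achieve this, replace occurrences by innermost existential copies, tied to the original by a cycle of implications. Let there be $\nu$ variables.

Let $F_0(\xi_1,\dots,\xi_\nu)$ be the product, over clauses, of $1-\prod(1-\text{literal})$. For $i=\nu,\dots,1$, linearize each of $\xi_1,\dots,\xi_i$, and then quantify $\xi_i$. This gives polynomials $F_1,\dots,F_L$, with $L=O(\nu^2)$. Step $j$ acts on one variable $\xi_i$ and has the form

$$F_j(\xi)=O_j\bigl(F_{j-1}(\xi)|_{\xi_i=0},\ F_{j-1}(\xi)|_{\xi_i=1},\ \xi_i\bigr).$$

Here $O_j(\alpha,\beta,\xi_i)$ is $(1-\xi_i)\alpha+\xi_i\beta$ for linearization, $\alpha\beta$ for $\forall$, and $\alpha+\beta-\alpha\beta$ for $\exists$. Every $F_j$ has degree at most 3 in each variable, and $F_L$ is the constant truth value. Work in a field of $2^k$ elements, where $6L\le2^k<12L$. Its description is placed on the input tape with the formula.

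The machine keeps $\xi$ on a binary *register* tape of $N=\nu k$ cells. Initial configurations have arbitrary register contents, blank work tape, and heads at the left. The machine sets a claim $\chi=1$, and for $j=L,\dots,1$ it does the following, where $\xi_i$ is the variable of step $j$.

1. Choose, existentially, a univariate polynomial $p$ of degree at most 3.
2. Reject unless $O_j(p(0),p(1),\xi_i)=\chi$.
3. Overwrite $\xi_i$ with fresh random bits, and set $\chi=p(\xi_i)$.

At the end, it accepts exactly when $F_0(\xi)=\chi$. A logarithmic work tape suffices, so $|\mathcal C|\le2^N\mathrm{poly}(n)$. A run has at most $\theta=\mathrm{poly}(n)$ configurations.

Suppose that the formula is false. If $\chi\ne F_j(\xi)$ and the test passes, then $p$ differs from the restriction of $F_{j-1}$ to the variable $\xi_i$. The new claim is then correct with probability at most $3/2^k$. So every initial configuration leads to acceptance with probability at most $1/2$. The optimal acceptance probabilities $v_C$ solve the system.

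Suppose that the formula is true, and take any values $v_C\in[0,1]$. Let $\Delta(C)$ be the total violation of the inequalities listed for $C$. Start from a uniformly random register, and always choose the correct restriction for $p$. The run then accepts.

Its first configuration has $v_C\le1/2+\Delta(C)$. A step from $C$ raises the expected value of $v$ by at most $\Delta(C)$. Its last configuration has $v_C\ge1-\Delta(C)$. Consequently

$$\mathbb E\sum_{C\text{ on the run}}\Delta(C)\ge\tfrac14.$$

The register cells are overwritten in a fixed sequence, each with a fresh random bit. After any given number of overwrites, the register is therefore uniform. There are at most $\theta$ such stages, each of at most $\theta$ steps. So the expected number of visits to any one configuration is at most $\theta^22^{-N}$. It follows that $\sum_C\Delta(C)\ge2^N/(4\theta^2)$, and the defect is at least an inverse polynomial. □

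**Theorem 3** *Fix a graph $H$ on $m$ authors that contains a cycle, and fix $0<\varepsilon<\tau(H)$. Consider pairwise agreeing chains that overlap within $H$, have a common tree decomposition of width less than $2m$, and have at most $r_0$ states per variable, where $r_0$ is a sufficiently large absolute constant.*

*(a) It is PSPACE-complete to distinguish families that have a consensus from families for which every compromise has $\max_id_i(Q)\ge\tau(H)-\varepsilon$.*

*(b) Deciding whether a consensus exists is EXP-complete.*

*Proof:* We first spread the three chains around a cycle of authors $1,\dots,k$. Give $P_1(X,Y)$ to author 1, $P_2(X,Z^2)$ to author 2, and $P_3(Y,Z^{k-1})$ to author $k$. Each author $j$ with $2<j<k$ asserts $Z^{j-1}=Z^j$, with the common color distribution. These are pairwise agreeing chains, and every variable belongs to two adjacent authors.

A consensus of the three chains extends by copying $Z$. Conversely, $Q(Z^2\ne Z^{k-1})\le\sum_{2<j<k}d_j(Q)$. So $(X,Y,Z^2)$ is a compromise for the three chains whose distances sum to at most $\sum_jd_j(Q)$. Lemma 3 thus holds for every cycle.

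Apply Lemma 4 to fixed complete languages, which fixes $r_0$. Lemma 4(b), on any one cycle of $H$, gives the hardness in (b). Authors who are not needed receive a trivial chain on private variables. Membership in EXP follows by solving a linear program with one unknown per joint assignment.

For (a), use the system of Lemma 4(a). Take $M$ independent copies of the construction on *each* cycle of $H$, and place them end to end. Each author still holds a chain. Each position holds at most $m$ variables, so consecutive positions give the required decomposition. If the system is solvable, the product of the individual consensus distributions is a consensus.

Otherwise, there is an inverse polynomial $\gamma$ such that, for one copy on any one cycle, every compromise has $\sum_id_i(Q)\ge\gamma$. Now $d_i(Q)$ is the maximum of $\mathbb E_{P_i}f_i-\mathbb E_Qf_i$ over $[0,1]$-valued functions $f_i$ of author $i$'s variables. By the minimax theorem, there are such functions for which

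$$\sum_if_i(\omega)\le\sum_i\mathbb E_{P_i}f_i-\gamma\qquad\text{for every assignment }\omega,\tag{4}$$

where the sums run over the cycle. Fix these functions for each cycle.

Let $E_i$ be the event that, for every cycle through $i$, the average of the corresponding $f_i$ over the $M$ copies exceeds $\mathbb E_{P_i}f_i-\gamma/m$. This event depends only on $V_i$. Since $H$ is fixed, Hoeffding's inequality gives $P_i(E_i)\ge1-\varepsilon$ for some $M=O(\gamma^{-2})$.

By (4), the events $E_i$ cannot all hold around a cycle. Thus, for every assignment $\omega$, the set $F(\omega)=\{i:\omega\in E_i\}$ induces a forest. Any compromise $Q$ therefore defines a distribution on induced forests. By the definition of $\tau(H)$, some author has $Q(E_i)\le1-\tau(H)$. For that author, $d_i(Q)\ge\tau(H)-\varepsilon$. This proves hardness.

For membership in PSPACE, we use multiplicative weights [1]; compare Ito's treatment of large linear programs in [11]. Fix a rational $0<\kappa\le\tau(H)-\varepsilon$, and let $Q$ start uniform on the set $\Omega$ of joint assignments. While some $d_i(Q)\ge\kappa$, take the first such $i$. Multiply the weights on the event $E=\{P_i>Q|_{V_i}\}$ by $1+\kappa$, and renormalize.

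If a consensus $P$ exists, each round lowers $\mathrm{KL}(P\|Q)$ by

$$P(E)\ln(1+\kappa)-\ln(1+\kappa Q(E))\ge\kappa\bigl(P(E)-Q(E)\bigr)-\kappa^2/2\ge\kappa^2/2.$$

The process then stops within $2\kappa^{-2}\ln|\Omega|$ rounds. In the other case, it never stops. Each unnormalized weight is a power of $1+\kappa$ of polynomial length. Membership in a round's event is determined by sums of the previous round's weights, which can be recomputed as needed. The recursion has polynomial depth and uses polynomial space at each level. □

**Theorem 4** *Let $H$ and $\varepsilon$ be as in Theorem 3, and suppose that the polynomial hierarchy does not collapse. For every polynomial $p$, there is a family of chains as in Theorem 3, of some description length $N$, with two properties. It has a consensus. Yet no Bayes net with rational tables and description length at most $p(N)$ is within $\tau(H)-\varepsilon$ of every author, whatever its treewidth and auxiliary variables.*

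*Proof:* Suppose that, for some $p$, every such family with a consensus has such a network. Consider Theorem 3(a) with $\varepsilon/2$ in place of $\varepsilon$. To recognize the families with a consensus, guess the network and estimate each distance

$$d_i(Q)=\mathbb E_{\omega\sim P_i}\max\{0,\ 1-Q|_{V_i}(\omega)/P_i(\omega)\}$$

to within $\varepsilon/8$.

The chain $P_i$ can be sampled and evaluated. The probability $Q|_{V_i}(\omega)$ is a #P function divided by a known integer. By Stockmeyer's theorem [20], such a function can be approximated to any fixed relative error in randomized polynomial time with an NP oracle. A relative error $\eta\le1/2$ changes the integrand by at most $2\eta$, so sampling gives the required estimate.

A PSPACE-complete problem thus lies in $\mathrm{MA}^{\mathrm{NP}}\subseteq\Sigma^p_3$, and the hierarchy collapses. □

## 5 AN EXAMPLE

Two authors explain findings $A$ and $B$ by private causes, using the networks $A\leftarrow C_1\rightarrow B$ and $A\leftarrow C_2\rightarrow B$. All variables are fair and take values $\pm1$, so the correlations determine the tables.

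| | cause with $A$ | cause with $B$ | $A$ with $B$ |
|---|---|---|---|
| first author | $1/2$ | $1/4$ | $1/8$ |
| second author | $1/4$ | $1/2$ | $1/8$ |

The authors agree, and the union of their graphs is acyclic. Averaging their tables on this union nevertheless gives $A$ and $B$ correlation $1/16$, which both authors reject.

Run **FUSE_NETS** in exact mode, with leaf bag $\{A,C_1,C_2\}$ and root bag $\{C_1,C_2,B\}$. Assign the tables for $B$ to the root and the others to the leaf. The true message at the leaf for $A=+1$ is $(\frac38,\frac18;\frac5{16},\frac3{16})$. The dictionary there has two entries,

$$g_+=\left(\tfrac12,0;\tfrac38,\tfrac18\right),\qquad g_-=\left(0,\tfrac12;\tfrac18,\tfrac38\right),$$

and the true message splits as $\frac34g_++\frac14g_-$.

The downward step sets $C_1$ to the sign of the chosen entry. It draws $C_2$ with probability proportional to $(1+C_1C_2/2)(1+C_2B/2)$. The output is therefore equivalent to

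$$A\rightarrow C_1\rightarrow C_2\rightarrow B,$$

with correlation $1/2$ across each arc. Summing out either cause returns the other author's network exactly.

## 6 SUMMARY

For a fixed number of pairwise agreeing authors whose networks share a tree decomposition of bounded width, the guarantee $\tau(H)$ can be met by a tractable network of linear size. Unless the polynomial hierarchy collapses, Bayes nets of polynomial size cannot guarantee a smaller constant, even when a consensus exists. With unrestricted overlap among $m\ge2$ authors, the threshold is $1-2/m$. The chains in the lower bound can all be given one topological order, so fusing their graphs needs no arc reversal. The difficulty lies entirely in the probabilities.

These are worst-case results. The constants in Theorem 1(a) are doubly exponential in the width, and we do not claim that they are optimal. The hard chains have zeros in their tables. The overlap graph also ignores finer information, such as whether three authors share the *same* variables, which can make particular families easier. Finding the thresholds under such further assumptions remains open.
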